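# The Price of Fragile Choices

Claude

*Autonomous unpublished manuscript*

## Certifying Self-Scored Retrieval without a Capacity Budget

**Abstract.** A deterministic retriever that is tuned on a store and then scored on the $k$ items it retrieves can leak so much information that capacity-based certificates become vacuous. Li and Long (2026) asked for certificates that price score margins instead. We give one that applies to every deterministic procedure. The *fragility* $f(r)$ of a run is the average amount by which $r$ edits of the store can raise the loss of a scored item, with eviction counted as full loss. We prove that, at confidence $1-2e^{-p}$, runs whose fragility is at most $\varphi$ have optimism at most
$$\sqrt{\frac{p}{2k}}+5\max_{r\ge1}\varphi(r)\min\Bigl\{1,\frac pr\Bigr\}.$$
The bound does not depend on the store size, the embedding dimension, or the information leaked. It is optimal up to a universal constant for every profile $\varphi$, already for top-$k$ retrievers on $2k$ items. It composes with selection capacity, and a version of it holds for freshly retrieved items. The recent logarithm-free bound for uniformly stable algorithms is the special case in which all items are scored and the profile is linear on every store. The proof shows that a table of rejection samplers contains at most one store that robustly reproduces itself.

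## 1 Introduction

Tune a retriever on a labeled store, retrieve its top $k$ items, and report the loss of a prompt on those items. The labels helped decide which items were scored, so the report is optimistic. Li and Long (2026) bound such optimism by order $\sqrt{\kappa/k}$, where the *selection capacity* $\kappa$ measures what the pipeline's choices reveal about the store. A deterministic choice of $k$ items out of $n$ can spend $\log\binom nk$ nats, and their Remark 5.2 shows that no useful correction depends on $(n,k,\delta)$ alone. They leave the certification of self-scored deterministic retrievers open, and suggest score-margin stability as a possible price.

**A running example.** Items have unit embeddings $x_i$ and feedback labels $y_i\in[0,1]$. The query vector is updated to $q=q_0+\Delta\sum_j y_jx_j$, and the $k$ items with the largest $\langle q,x_i\rangle$ are retrieved and scored. One label moves each score by at most $\Delta$. Together, however, the $n$ labels may determine the whole retrieved set. That set is also a discontinuous function of the labels, so the pipeline is not uniformly stable. We ask:

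> *How much optimism can remain in a score whose items are hard to dislodge?*

**Concentration through isolation.** For a fixed prompt and a fixed scored set, the likelihood ratio behind the Chernoff bound has mean one. When both depend on the store, its mean is the expected number of stores that reproduce themselves in a table of rejection samplers. Two such stores that differ in $r$ positions must overturn $r$ acceptance decisions between them. Hence at most one of them can be robust, and this bounds the mean.

**Main results.**

1. **A certificate for every deterministic procedure.** Theorem 4.1 extends the Chernoff moment bound to arbitrary data-dependent losses, at a charge determined by the observed store. Theorem 4.3 converts it into certificates. For example, let $p=\kappa+\log(2/\delta)$, where $\kappa$ covers only the choices one elects to price by information. Outside an event of probability $\delta$, every run with $f(r)\le\beta r$ for all $r$ satisfies
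$$L-\widehat L\le\sqrt{\frac{p}{2k}}+4\beta p.\tag{1}$$
2. **A matching lower bound for every profile.** Theorem 4.4 shows that the general certificate has the right order for each fragility profile, capacity, and confidence level.
3. **Certificates from score margins.** Proposition 5.1 bounds fragility from the logs of retrievers, library searches, and prompt ensembles. Theorem 6.1 certifies the risk on fresh items admitted by the tuned retriever, again without dependence on $n$.

## 2 Related work

**Information and selection.** Mutual information and maximal leakage control selection bias (Russo and Zou, 2016; Issa et al., 2020; Esposito et al., 2021). We use the selected-score framework of Li and Long (2026) and keep their change-of-measure step. What we replace is their concentration lemma, which requires the prompt and the scored positions to be fixed.

**Algorithmic stability.** For a $\beta$-uniformly stable learner scored on all $n$ items, the bound of Bousquet and Elisseeff (2002) was improved by Feldman and Vondrák (2019) and Bousquet et al. (2020). Nguyen-Cung and Nguyen (2026a) removed the last logarithm and obtained $O(\sqrt{p/n}+\beta p)$. This rate is optimal (Dewasurendra, 2026; Nguyen-Cung and Nguyen, 2026b).

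These are the closest results to ours, and applying them to retrieval loses twice. They control a sum over the whole store, so the stability term is multiplied by $n/k$. They also require hard decisions to be smoothed. If a fraction $\beta r$ of the decisions can be reversed by $r$ edits, smoothing gives order $\sqrt{\beta p}$ even when $k=n$, whereas (1) gives $\beta p$. Relaxations such as that of Kutin and Niyogi (2002) assume stability with high probability under the unknown data law. Our charge is a function of the observed store.

**Margins and robustness.** Distance to instability is a standard tool in differential privacy (Dwork and Lei, 2009; Chaudhuri et al., 2014), where it calibrates a randomized release. Itemwise robustness to edits is studied in certified defenses against data poisoning (Levine and Feizi, 2021). Inference on a winner can adapt to its lead (Andrews et al., 2024; Zrnic and Fithian, 2024). Uniform bounds for empirical conditional probabilities apply to retrieved sets, but pay for VC dimension and $\log n$ (Balsubramani et al., 2019).

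**Proof ideas.** As we recall their argument, Nguyen-Cung and Nguyen (2026a) bound an exponential moment on the Boolean cube by counting fixed points of a random map, and we credit that idea to them. Our table is the correlated-sampling construction of Kleinberg and Tardos (2002) and Holenstein (2009). The new step is the uniqueness of robust fixed points, which needs no global Lipschitz condition. Our lower bound exploits rare extreme candidates, as does that of Dewasurendra (2026).

## 3 Procedures and their fragility

### 3.1 Scoring data and procedures

The store $S=(Z_1,\dots,Z_n)$ has independent items $Z_i\sim P_i$, taking values in Borel subsets $\mathcal Z_i$ of a standard Borel space $\mathcal Z$. An *edit* replaces item $i$ by any element of $\mathcal Z_i$. We write $d(s,s')$ for the Hamming distance between stores.

**Definition 3.1 (Procedure).** A *procedure* measurably assigns to each store $s$ a set $A(s)\subset[n]$ of size $k$ and a loss $\ell_s:\mathcal Z\to[0,1]$. Its selected score, risk, and gap are
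$$\widehat L=\frac1k\sum_{i\in A(S)}\ell_S(Z_i),\qquad L=\frac1k\sum_{i\in A(S)}\int\ell_S\,dP_i,\qquad \mathrm{gap}=L-\widehat L.$$

For an i.i.d. store, $L$ is the deployment risk of Li and Long. A retriever deliberately selects unrepresentative inputs, so in that case we condition on the inputs and take $\mathcal Z_i=\{x_i\}\times\mathcal Y$. Edits then change labels, and $L$ is the risk on the retrieved inputs under fresh labels. Section 6 treats fresh inputs as well.

A pipeline may also use $S$ to choose an index $T$ from a countable family of procedures. Its *selection capacity* is the maximal leakage
$$\log\sum_t\operatorname*{ess\,sup}_s\ \mathbb P(T=t\mid S=s).$$
This is zero for a single procedure, however that procedure uses the store, and at most $\log M$ for a menu of $M$ procedures.

### 3.2 Fragility and edit capacity

**Definition 3.2 (Fragility).** Put $\bar\ell_i(s,z)=\ell_s(z)$ if $i\in A(s)$, and $\bar\ell_i(s,z)=1$ otherwise. The *fragility* at $s$ is
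$$f_s(r)=\frac1k\sum_{i\in A(s)}\Bigl[\sup_{d(s,s')\le r}\bar\ell_i(s',s_i)-\ell_s(s_i)\Bigr],\qquad r=0,\dots,n.$$
The *edit capacity* at inverse temperature $\lambda>0$ is
$$K_\lambda(s)=\max_{0\le r\le n}\{\lambda f_s(r)-r/4\}.$$

In a family of procedures, fragility is computed with the chosen index held fixed. The suprema are universally measurable, which suffices for all expectations below.

A *profile* is a nondecreasing map $\varphi:\{0,\dots,n\}\to[0,1]$ with $\varphi(0)=0$. Its *price* at level $p$ is
$$\Phi_\varphi(p)=\max_{1\le r\le n}\varphi(r)\min\{1,p/r\}.$$
Damage that needs at most $p$ edits is charged in full. Damage that needs $r>p$ edits is discounted by $p/r$.

## 4 The isolation principle

### 4.1 Concentration for a data-dependent loss

Let $h_i(s,z)\ge0$ be bounded measurable functions of a store $s$ and an item $z\in\mathcal Z_i$. Define
$$W(s)=\prod_{i=1}^n\frac{e^{-h_i(s,s_i)}}{\int e^{-h_i(s,z)}P_i(dz)},\qquad c_i(s,r)=\sup_{d(s,s')\le r}h_i(s',s_i)-h_i(s,s_i).$$
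For $H>0$, with $r$ ranging over integers, define
$$C_H(s)=\max_{0\le r\le H}\Bigl\{\sum_{i=1}^nc_i(s,r)-\frac r4\Bigr\}.$$
If the $h_i$ ignore $s$, then $\mathbb EW(S)=1$ and $C_H=0$.

**Theorem 4.1 (Isolation).** *For all such functions $h_i$:*

(i) **All edits.** $\mathbb E\bigl[W(S)e^{-C_n(S)}\bigr]\le2$.

(ii) **Bounded horizon.** *If $\sum_i\int h_i(s,z)P_i(dz)\le H/4$ for every $s$, then* $\mathbb E\bigl[W(S)e^{-C_H(S)}\bigr]\le4$.

*Proof idea.* Give each position an infinite list of proposals. Call a store self-consistent if rejection sampling, with the acceptance probabilities $e^{-h_i}$ that this store determines, returns the same store. The expected number of self-consistent stores is $\mathbb EW(S)$.

Where two such stores differ, the earlier proposal was accepted by one and rejected by the other. If they differ in $r$ positions, one of them therefore has at least $r/2$ acceptances that $r$ edits can overturn. Discarding all stores with this defect leaves at most one, and each survives with conditional probability at least $e^{-C_n}/2$. Appendix B.1 gives the full proof. ∎

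The charge counts only increases of $h_i$ at observed items. An unscored item has $\bar\ell_i=1$, which cannot increase. This is why the store size disappears from the next statement.

**Corollary 4.2.** *Every procedure satisfies, for every $\lambda>0$,*
$$\mathbb E\exp\Bigl\{\lambda\,\mathrm{gap}-\frac{\lambda^2}{8k}-K_\lambda(S)\Bigr\}\le2.$$

### 4.2 Certificates for the chosen procedure

**Theorem 4.3 (Fragility certificates).** *Fix $\delta\in(0,1)$ and a countable family of procedures. In (i) and (ii), let $T$ be chosen with selection capacity at most $\kappa$.*

(i) **Declared profile.** *Fix a profile $\varphi$ and put $p=\kappa+\log(2/\delta)$. Then*
$$\mathbb P\Bigl(f_S\le\varphi\ \text{ and }\ \mathrm{gap}>\sqrt{\frac p{2k}}+5\Phi_\varphi(p)\Bigr)\le\delta.$$
*If $\varphi(r)\le\beta r$ for all $r$, the term $5\Phi_\varphi(p)$ may be replaced by $4\beta p$.*

(ii) **Observed profile.** *Put $J=1+\lceil\log_2(12\sqrt k)\rceil$ and $p=\kappa+\log(2J/\delta)$. With probability at least $1-\delta$,*
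$$\mathrm{gap}\le\sqrt{\frac p{2k}}+9\Phi_{f_S}(p).$$

(iii) **Posterior risk.** *Fix a prior $\Pi$ on the family and $\lambda>0$. With probability at least $1-\delta$, every posterior $Q$ satisfies*
$$\mathbb E_QL\le\mathbb E_Q\widehat L+\frac{\mathrm{KL}(Q\|\Pi)+\mathbb E_QK_\lambda+\log(2/\delta)}\lambda+\frac\lambda{8k}.$$

**Two special cases.** A procedure that ignores the store has zero fragility. The theorem then reduces to the high-probability certificates of Li and Long for uniform weights, with $2/\delta$ in place of $1/\delta$. Their Theorem 4.3 shows that the constant in $\sqrt{p/(2k)}$ is asymptotically exact.

A $\beta$-uniformly stable learner has $k=n$ and $f_s(r)\le\beta r$ at every store, so (i) recovers the logarithm-free stability bound. Part (i) needs this inequality only at the observed store, and only on average over its items. It therefore also applies to the 0–1 loss, for which uniform stability with $\beta<1$ forces the loss to ignore the data.

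### 4.3 Why each profile must pay its price

**Theorem 4.4 (Sharpness).** *There are universal constants $c,p_0>0$ with the following property. Let $n\ge2k$, $\kappa\ge0$, and $0<\delta\le1/2$, and suppose that $p=\kappa+\log(2/\delta)$ lies in $[p_0,k]$. For every profile $\varphi$ there are an i.i.d. store and a pipeline of selection capacity at most $\kappa$ such that*
$$\mathbb P\Bigl(f_S\le\varphi\ \text{ and }\ \mathrm{gap}\ge c\Bigl[\sqrt{\frac pk}+\Phi_\varphi(p)\Bigr]\Bigr)>\delta.$$
*Each procedure in the pipeline has a fixed binary loss and retrieves the top $k$ items under scores that one edit changes by at most $1$.*

The construction selects the best of many overlapping pools. A winner with optimism $\varepsilon$ leads all its rivals by $r$ with probability about $e^{-O(\varepsilon r)}$. Robustness to $r$ edits can therefore conceal optimism of order $p/r$ with probability $e^{-p}$. This is the discount that appears in $\Phi_\varphi$.

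## 5 Reading fragility from logs

Any upper bound on $f_S$ can be used in Theorem 4.3.

**Proposition 5.1 (Logged bounds).**

(a) **Top-$k$ retrieval.** *Let $k<n$. Suppose one edit changes each retrieval score $\sigma_i$ by at most $\Delta$, and changes the loss function by at most $\beta$ in supremum norm. With $\sigma_{(j)}$ the $j$th largest score,*
$$f_S(r)\le\beta r+\frac1k\#\{i\in A(S):\sigma_i-\sigma_{(k+1)}\le2\Delta r\}.$$

(b) **A clear winner.** *Suppose the procedure minimizes the score on $k$ fixed items over a finite library. If the winner leads all other prompts by at least $\Gamma>0$, then $f_S(r)\le2r/(k\Gamma)$, whatever the size of the library.*

(c) **Demonstrations scored in their own ensemble.** *Partition the positions into fixed shards. Build any deterministic classifier from each shard, predict by plurality, and score the 0–1 loss on the whole store. Then $f_S(r)$ is at most the fraction of items that are classified correctly with a lead of at most $2r$ votes.*

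**A worked certificate.** Take the running example with a fixed prompt. Declare that the $j$th smallest margin $\sigma_i-\sigma_{(k+1)}$ in the retrieved set must be at least $j\gamma/k$. Runs that pass this check have $f_S(r)\le2\Delta r/\gamma$, so their correction is
$$\sqrt{\frac{\log(2/\delta)}{2k}}+\frac{8\Delta\log(2/\delta)}\gamma.$$
For $k=256$, $\delta=0.05$, $\Delta=10^{-4}$, and $\gamma=0.2$, this is about $0.085+0.015$, for every store size and dimension. At $n=10^6$, charging $\log\binom nk$ nats would give a correction above $2$.

**Remark 5.2 (Each item needs its own edits).** The supremum in Definition 3.2 cannot be moved outside the sum. Divide $n$ fair bits, each tagged with its position, into $\sqrt n$ equal groups. Let the loss of a bit be its sum modulo two with the other stored bits of its group. A single set of $r$ edits raises the average loss by at most $r/\sqrt n$, so the modified certificate would have order $n^{-1/2}$. But the risk is $1/2$ and the score averages $\sqrt n$ fair bits, so the gap has order $n^{-1/4}$.

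## 6 Risk on freshly retrieved items

Now let the store be i.i.d. from $P$, and let edits replace whole items. A *retrieval rule* measurably assigns to each store a region $R_s\subset\mathcal Z$, such as the items that clear the tuned retriever's top-$k$ cutoff. For a fixed loss $\ell\in[0,1]$, its deployment risk is
$$L(R_S)=\frac{\int_{R_S}\ell\,dP}{P(R_S)},$$
with value $1$ if $P(R_S)=0$. The score $\widehat L$ averages $\ell$ over the store items in $R_S$.

Call item $i$ *$r$-fragile* if some $s'$ with $d(S,s')\le r$ has $\mathbf 1_{R_{s'}}(Z_i)\ne\mathbf 1_{R_S}(Z_i)$. Fix $\rho\ge1$. Let $\mathcal E$ be the event that $R_S$ contains exactly $k$ store items and that, for each integer $r\le k/\rho$, at most $\rho r$ items are $r$-fragile.

**Theorem 6.1 (Fresh retrieval).** *Let the rule and the loss be chosen from a countable family with selection capacity at most $\kappa$. For $\delta\in(0,1)$ and $p=\kappa+\log(6/\delta)$,*
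$$\mathbb P\Bigl(\mathcal E\ \text{ and }\ L(R_S)>\widehat L+4\sqrt{\frac pk}+\frac{16\rho p}k\Bigr)\le\delta.$$

The horizon $k/\rho$ matters, because more edits might admit any item in the store. For a top-$k$ cutoff whose score function changes uniformly by at most $\Delta$ per edit, every $r$-fragile item has its score in
$$[\sigma_{(k+r)}-2\Delta r,\ \sigma_{(k-r)}+2\Delta r],\tag{2}$$
provided $r<k$ and $k+r\le n$. Thus $\mathcal E$ can be verified from the top of the sorted score list.

## 7 Discussion

**Two ways to pay for a choice.** Theorem 4.3(iii) adds edit capacity to selection capacity in the same units. A choice among a few templates is cheap in information, even when it is fragile. A retriever tuned through many small updates can be cheap in edits, even when it reveals a great deal about the store. One pipeline can use both charges.

**Scope.** The certificates require independent items and a valid upper bound on fragility. Trying a few edits on a black box does not supply such a bound. Theorem 4.4 is a worst-case statement for each profile, so a particular fragile procedure may still generalize well.

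**Open directions.** Definition 3.2 allows adversarial edits. It would be useful to know which procedures can be certified from random edits, which are easier to audit. We also have not determined the best constant in front of $\Phi_\varphi$.

# Appendix

Appendix A lists the standard tools. Appendices B, C, and D prove the results of Sections 4, 5, and 6.

## A Preliminaries

**(A1) Hoeffding's lemma.** If $X\in[0,1]$, then $\log\mathbb Ee^{-\eta X}\le-\eta\mathbb EX+\eta^2/8$.

**(A2) Maximal inequality for averages.** If $V_1,\dots,V_N$ are i.i.d. and nonnegative, then for $a>0$,
$$\mathbb P\Bigl(\max_{r\le N}\frac{V_1+\dots+V_r}r\ge a\Bigr)\le\frac{\mathbb EV_1}a.$$
This is Doob's inequality for the reverse martingale of averages.

**(A3) Change of measure.** If $T$ has selection capacity at most $\kappa$, then for any sets $E_t$ of stores,
$$\mathbb P(S\in E_T)=\sum_t\mathbb E\bigl[\mathbb P(T=t\mid S)\mathbf 1_{E_t}(S)\bigr]\le e^\kappa\sup_t\mathbb P(S\in E_t).$$
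We also use the Donsker–Varadhan inequality $\mathbb E_Qg\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^g$ for bounded $g$.

**(A4) Binomial tails.** There is a universal $C_0\ge1$ such that, for $X\sim\mathrm{Bin}(m,1/2)$ and $0\le x\le m/2$,
$$e^{-C_0(1+x^2/m)}\le\mathbb P(X\ge m/2+x)\le e^{-2x^2/m}.$$
The upper bound is Hoeffding's. The lower bound is the reverse Chernoff bound (Matoušek and Vondrák, 2008, Proposition 7.3.2), with rounding absorbed into $C_0$ and the trivial bound $2^{-m}$ used for $x\ge m/16$.

## B The isolation principle

### B.1 Proof of Theorem 4.1

We prove both parts together. In part (i), set $H=n$ and $\mathcal J=\mathbb N^n$, where $\mathbb N=\{1,2,\dots\}$. In part (ii), let $\mathcal J$ consist of the vectors $j\in\mathbb N^n$ with at most $H/2$ coordinates larger than $1$. In either case, two members of $\mathcal J$ differ in at most $H$ coordinates.

*Step 1 (the table).* For $i\in[n]$ and $u\in\mathbb N$, draw $Z_{i,u}\sim P_i$ and $E_{i,u}\sim\mathrm{Exp}(1)$, all independent. A store $s$ *accepts* entry $(i,u)$ if $E_{i,u}>h_i(s,Z_{i,u})$.

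A vector $j\in\mathcal J$ determines the store $s^j=(Z_{1,j_1},\dots,Z_{n,j_n})$. Call $j$ *self-consistent* if, in every row $i$, the first entry accepted by $s^j$ is $(i,j_i)$. Its *slacks* are
$$Y_i^j=E_{i,j_i}-h_i(s^j,s_i^j).$$
Call $j$ *robust* if it is self-consistent and
$$\#\{i:Y_i^j\le c_i(s^j,r)\}<r/2\qquad\text{for every integer }1\le r\le H.\tag{3}$$

*Step 2 (at most one vector is robust).* Suppose $j\ne j'$ are both robust. They differ in $r$ coordinates for some $1\le r\le H$, and $d(s^j,s^{j'})\le r$. If $j_i<j_i'$, then $s^{j'}$ rejects entry $(i,j_i)$, so
$$E_{i,j_i}\le h_i(s^{j'},s_i^j)\le h_i(s^j,s_i^j)+c_i(s^j,r).$$
Thus $Y_i^j\le c_i(s^j,r)$. By (3), fewer than $r/2$ coordinates have $j_i<j_i'$. By symmetry, fewer than $r/2$ have $j_i'<j_i$. This contradicts the definition of $r$.

*Step 3 (the expected number of robust vectors).* Write
$$a_i(s)=\int e^{-h_i(s,z)}P_i(dz)\in(0,1].$$
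For fixed $j$, the store $s^j$ has the law of $S$ and is independent of all other variables in the table. Given $s^j=s$, the probability that $j$ is self-consistent is therefore
$$\prod_i(1-a_i(s))^{j_i-1}e^{-h_i(s,s_i)}=W(s)\prod_ia_i(s)(1-a_i(s))^{j_i-1}.$$
Given also self-consistency, the slacks are independent $\mathrm{Exp}(1)$ variables, by memorylessness. Let $G(s)$ be the probability that such variables satisfy (3). It does not depend on $j$. Summing over $j$ and using Step 2 gives
$$\mathbb E\bigl[W(S)\,G(S)\,q(S)\bigr]\le1,\qquad q(s)=\sum_{j\in\mathcal J}\prod_ia_i(s)(1-a_i(s))^{j_i-1}.\tag{4}$$

Here $q(s)$ is the probability that a vector of independent geometric variables lies in $\mathcal J$. In part (i), $q=1$. In part (ii), the expected number of coordinates larger than $1$ is
$$\sum_i(1-a_i(s))\le\sum_i\int h_i(s,z)P_i(dz)\le H/4,$$
so $q\ge1/2$ by Markov's inequality.

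*Step 4 (the probability of robustness).* Fix $s$, and put $C=C_H(s)\ge0$ and $B(r)=\sum_ic_i(s,r)$. Realize slack $i$ as the first arrival of a unit-rate Poisson process $N_i$, independently over $i$. The count in (3) is then at most $\sum_iN_i(c_i(s,r))$.

Each $c_i(s,\cdot)$ is nondecreasing and starts at zero. As a process in $r$, this sum therefore has independent Poisson increments, and has the law of $N(B(r))$ for a single unit-rate process $N$. Since $B(r)\le C+r/4$ for $r\le H$,
$$G(s)\ge\mathbb P\bigl(N(C+r/4)<r/2\ \text{ for all integers }1\le r\le H\bigr).$$
With probability $e^{-C}$ we have $N(C)=0$. Independently of this, the increments
$$V_r=N(C+r/4)-N(C+(r-1)/4)$$
are i.i.d. with mean $1/4$. By (A2), all their running averages stay below $1/2$ with probability at least $1/2$. Hence $G(s)\ge e^{-C}/2$. Substituting in (4) proves both parts. ∎

### B.2 Proof of Corollary 4.2

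Apply Theorem 4.1(i) with $h_i=(\lambda/k)\bar\ell_i$. If $i\notin A(s)$, then $h_i(s,\cdot)$ is constant and takes the largest possible value $\lambda/k$. Its factor in $W(s)$ is $1$, and $c_i(s,r)=0$. Thus $\sum_ic_i(s,r)=\lambda f_s(r)$ and $C_n=K_\lambda$. Applying (A1) to the other $k$ factors gives $\log W\ge\lambda\,\mathrm{gap}-\lambda^2/(8k)$. ∎

### B.3 Proof of Theorem 4.3

By Corollary 4.2 and Markov's inequality, each fixed procedure and each fixed $\lambda$ satisfy
$$\mathrm{gap}\le\frac{K_\lambda+p}\lambda+\frac\lambda{8k}\tag{5}$$
except with probability $2e^{-p}$. By (A3), the chosen procedure satisfies (5) except with probability $2e^{\kappa-p}$.

Suppose $f_S\le\varphi$, and write $\Phi=\Phi_\varphi(p)$. Then $f_S(r)\le\Phi\max\{1,r/p\}$, so
$$\lambda\le\frac p{4\Phi}\quad\Longrightarrow\quad K_\lambda\le\lambda\Phi,\tag{6}$$
where $p/0=\infty$. Put $\lambda_0=\sqrt{8kp}$, for which $p/\lambda_0+\lambda_0/(8k)=\sqrt{p/(2k)}$.

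*(i)* Take $\lambda=\min\{\lambda_0,p/(4\Phi)\}$. Then $p/\lambda\le p/\lambda_0+4\Phi$, and (5) and (6) give the claim. If $\varphi(r)\le\beta r$, take $\lambda=\min\{\lambda_0,1/(4\beta)\}$ instead. Then $K_\lambda=0$ and $p/\lambda\le p/\lambda_0+4\beta p$.

*(ii)* By a union bound, with probability at least $1-\delta$, inequality (5) holds at every $\lambda_j=2^{-j}\lambda_0$ with $0\le j<J$. Put $\Phi=\Phi_{f_S}(p)\le1$. Since $p\ge1$,
$$\lambda_{J-1}\le\sqrt{8p}/12\le p/4.$$
Hence there is a largest grid point $\lambda_j\le p/(4\Phi)$. Either $j=0$ or $p/\lambda_j<8\Phi$. In both cases, (5) and (6) give the claim.

*(iii)* Average Corollary 4.2 over $\Pi$. By Markov's inequality, with probability at least $1-\delta$,
$$\mathbb E_\Pi\exp\{\lambda\,\mathrm{gap}-\lambda^2/(8k)-K_\lambda\}\le2/\delta.$$
Apply the Donsker–Varadhan inequality and divide by $\lambda$. ∎

### B.4 Proof of Theorem 4.4

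Write $\Phi=\Phi_\varphi(p)$ and $a=1/144$. We first construct one procedure for which the event in the theorem has probability at least $8e^{-p}$. Its item losses are independent fair bits, so $L=1/2$. Throughout, $p_0$ is a sufficiently large universal constant.

*Step 1 (a small price).* Suppose $\Phi\le(4/a)\sqrt{p/k}$. Use constant scores to retrieve a fixed set, so that $f_S=0$. By (A4), the gap is at least $\sqrt{p/(4C_0k)}$ with probability at least $e^{-C_0-p/4}\ge8e^{-p}$. This settles the case.

*Step 2 (parameters).* Suppose now that $\Phi>(4/a)\sqrt{p/k}$. By monotonicity of $\varphi$, there is an integer $r\in[p,n]$ with $p\varphi(r)/r\ge\Phi/2$. In particular, $k\varphi(r)\ge1$. Put
$$b=\lfloor k\varphi(r)\rfloor,\qquad\varepsilon=\frac{ap}r,\qquad M=\lceil e^{\varepsilon^2b}\rceil.$$
Then $pb/r\ge k\Phi/4\ge\sqrt{bp}/a$, so $r^2\le a^2bp$. Consequently,
$$\varepsilon\le a,\qquad\varepsilon^2b\ge p,\qquad r\le\varepsilon b,\qquad\varepsilon b\ge ak\Phi/4.\tag{7}$$

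*Step 3 (the retriever).* Reserve $b$ disjoint pairs of positions and $k-b$ further positions. This is possible because $n\ge2k$. Draw $M$ independent *pools*, each containing one uniformly chosen position from every pair. The *value* of a pool is its number of zero losses.

Score a position that lies in some pool by the largest value of a pool containing it. Give the $k-b$ further positions score $4n$, and all remaining positions score $-1$. Retrieve the top $k$, breaking ties by index. One edit changes every value, and hence every score, by at most $1$.

Suppose one pool leads all the others by at least $2r$. The retrieved set is that pool together with the $k-b$ further positions. Fewer than $r$ edits do not change this set, and no number of edits evicts the further positions. Thus $f_S(r')=0$ for $r'<r$, and $f_S(r')\le b/k\le\varphi(r')$ for $r'\ge r$. In other words, $f_S\le\varphi$.

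*Step 4 (the level of the winner).* Let $m$ be the number of pairs whose two losses differ. With probability at least $1/2$, we have $m\ge b/2$. Given which pairs these are, the common losses of the other pairs and the losses at the further positions form $k-m$ independent fair bits. With probability at least $1/2$, at least half of them are zero. Condition on a store with both properties.

Over the random pools, the values equal a common constant plus independent copies of $X\sim\mathrm{Bin}(m,1/2)$. Write $F(x)=\mathbb P(X\ge x)$, and let $u$ be the largest integer with $F(u)>1/M$. Put
$$x_0=\frac{\varepsilon b}{2\sqrt{C_0}},\qquad v=\frac m2+\varepsilon b.$$
By (A4) and (7),
$$F(m/2+x_0)\ge e^{-C_0-\varepsilon^2b/2}>\frac1M,\qquad F(v)\le e^{-2\varepsilon^2b}\le\frac1{2M}.$$
Hence $u\ge m/2+x_0$ and $\mathbb P(u\le X<v)\ge1/(2M)$.

*Step 5 (a large lead).* Put $y=2(\varepsilon b+2r)/m$. By (7), $y\le12\varepsilon\le1/12$. For integers $l\ge0$ with $l+1\le v+2r$,
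$$\frac{\mathbb P(X=l+1)}{\mathbb P(X=l)}=\frac{m-l}{l+1}\ge\frac{1-y}{1+y}\ge e^{-3y}.$$
Shifting the interval $[u,v)$ by $2r$ gives
$$F(u+2r)\ge\frac{e^{-72\varepsilon r}}{2M}=\frac{e^{-p/2}}{2M}.$$
The probability that one copy of $X$ is at least $u+2r$ and all the others are at most $u$ is therefore at least
$$M\,F(u+2r)\,(1-1/M)^{M-1}\ge\frac{e^{-p/2}}{2e}.$$
On this event, $f_S\le\varphi$ and
$$\mathrm{gap}\ge\frac{x_0}k\ge\frac{a\Phi}{8\sqrt{C_0}}.$$
Since $\Phi\ge\sqrt{p/k}$, the gap has the required order. Removing the conditioning leaves probability at least $e^{-p/2}/(8e)\ge8e^{-p}$. By averaging, some fixed choice of pools achieves this probability.

*Step 6 (spending capacity).* Give each item $N=\lfloor e^\kappa\rfloor$ independent loss bits, and run the procedure separately on each coordinate. Choose the first coordinate on which the desired event occurs, or coordinate $1$ if there is none. The capacity is at most $\log N\le\kappa$. Since $N\ge e^\kappa/2$, the probability of success is at least
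$$1-\exp(-8Ne^{-p})\ge1-e^{-2\delta}>\delta.\qquad∎$$

## C Reading fragility from logs

*Proof of Proposition 5.1.* (a) If $\sigma_i-\sigma_{(k+1)}>2\Delta r$, then after $r$ edits position $i$ still strictly beats all $n-k$ positions that were not retrieved. It stays in the top $k$, and its loss rises by at most $\beta r$. Every other retrieved item contributes at most $1$.

(b) One edit changes the difference between two empirical scores by at most $2/k$. So $f_S(r)=0$ for $r<k\Gamma/2$. For larger $r$, we have $f_S(r)\le1\le2r/(k\Gamma)$.

(c) At any input, $r$ edits change at most $r$ votes, and so reduce a lead by at most $2r$. The loss of a misclassified item cannot rise. ∎

## D Risk on freshly retrieved items

*Proof of Theorem 6.1.* By (A3), it suffices to bound the probability by $6e^{-p}$ for a fixed rule and loss. Put
$$\eta=\min\Bigl\{\sqrt{\frac pk},\frac1{8\rho}\Bigr\},\qquad\epsilon=\eta+\frac p{\eta k}\le2\sqrt{\frac pk}+\frac{8\rho p}k.$$
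We show that $L(R_S)\le\widehat L+2\epsilon$ on $\mathcal E$, outside an event of probability $6e^{-p}$. We may assume $\epsilon<1$.

*Step 1 (the region is not too large).* Let
$$w(s)=\min\Bigl\{1,\frac{2k}{nP(R_s)}\Bigr\},\qquad\mu(s)=\min\{nP(R_s),2k\},$$
with $w(s)=1$ if $P(R_s)=0$. Take $h_i(s,z)=\eta w(s)\mathbf 1_{R_s}(z)$ and $H=k/\rho$. Then
$$\sum_i\int h_i\,dP=\eta\mu\le2\eta k\le H/4,$$
so Theorem 4.1(ii) applies.

A retrieved item has $h_i(S,Z_i)+c_i(S,r)\le\eta$. For any other item, this sum is at most $\eta$ if the item is $r$-fragile, and is zero otherwise. Since $\eta\rho\le1/4$, on $\mathcal E$ we obtain
$$\sum_ih_i(S,Z_i)+C_H(S)\le\eta k.$$
Also, $-\log x\ge1-x$ and $1-e^{-h}\ge h-h^2/2$ give
$$-\sum_i\log\int e^{-h_i}dP\ge\eta(1-\eta/2)\mu\ge\eta(\mu-\eta k).$$
Thus $We^{-C_H}\ge\exp\{\eta(\mu-k-\eta k)\}$ on $\mathcal E$. By Markov's inequality, $\mu\le k(1+\epsilon)$ on $\mathcal E$, except with probability $4e^{-p}$. Because $\epsilon<1$, this implies
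$$nP(R_S)\le k(1+\epsilon).\tag{8}$$

*Step 2 (the region contains enough successes).* Let $g(s,z)=(1-\ell(z))\mathbf 1_{R_s}(z)$ and $\nu=n\int g(S,z)P(dz)$. Apply Theorem 4.1(i) with $h_i=\eta(1-g)$.

Only retrieved, $r$-fragile items have $c_i(S,r)>0$. On $\mathcal E$ there are at most $\rho r$ of them for every $r$. For $r\le k/\rho$ this is the definition of $\mathcal E$, and for larger $r$ it holds because only $k$ items are retrieved. Hence $C_n(S)=0$ on $\mathcal E$.

Using $e^{\eta g}\le1+(\eta+\eta^2)g$, we have on $\mathcal E$
$$\log W\ge\eta k(1-\widehat L)-\eta(1+\eta)\nu.$$
So, except with probability $2e^{-p}$, the event $\mathcal E$ implies $(1+\eta)\nu\ge k(1-\widehat L)-p/\eta$. Treating $\nu\ge k$ and $\nu<k$ separately gives
$$\nu\ge k(1-\widehat L-\epsilon).\tag{9}$$

*Step 3 (the ratio).* If $\widehat L+\epsilon\ge1$, there is nothing to prove. Otherwise (9) shows that $P(R_S)>0$, and (8) and (9) give
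$$1-L(R_S)=\frac\nu{nP(R_S)}\ge\frac{1-\widehat L-\epsilon}{1+\epsilon}\ge1-\widehat L-2\epsilon.\qquad∎$$

*Proof of (2).* After $r$ edits, at least $k$ of the original top $k+r$ items remain. The new cutoff is therefore at least $\sigma_{(k+r)}-\Delta r$. At most $k-r-1$ remaining items and $r$ new items score above $\sigma_{(k-r)}+\Delta r$, so the new cutoff is at most this value. The score of an original item moves by at most $\Delta r$. If it lies outside the interval (2), the item stays on its side of the cutoff. ∎
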